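# Learning in Pessiland at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima (FOCS'23) showed that if one-way functions do not exist, then agnostic learning is feasible on average with $O(s/\epsilon^2)$ samples, where $s$ is the length of the secret that generates the data. This bound ignores the target class, and it can exceed the statistical optimum for that class by an arbitrary polynomial factor.

In this paper, we remove the dependence on $s$. Under the same assumption, we construct one polynomial-time learner that, with probability $1-\delta$, comes within $\epsilon$ of *any computationally unbounded learner* while using only $O(\epsilon^{-2}\log\delta^{-1})$ *additional* samples. In particular, infinitely-often one-way functions fail to exist if and only if every class of VC dimension $d$ is efficiently agnostically learnable on average from $O((d+\log\delta^{-1})/\epsilon^2)$ samples. The learner needs no description of the class, and its rate is optimal at every noise level. We also prove a worst-case version in terms of computational depth, show that its dependence on depth is necessary, and obtain a similar improvement for learning adaptively changing distributions.

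The proofs rest on one principle: the data are hard to distinguish from the predictions of the universal distribution long before that distribution has learned the secret.

## 1 Introduction

A basic problem in learning theory is to understand when efficient algorithms can work with as little data as inefficient ones. Without a time limit, a class of VC dimension $d$ is agnostically learnable from $\Theta((d+\log\delta^{-1})/\epsilon^2)$ samples [SB14]. A time limit can change this: one-way functions (OWFs) yield classes that are learnable in polynomial time, but only from polynomially more samples than the statistical optimum [DGR99; Ser00].

In *Pessiland* [Imp95], where NP is hard on average and OWFs do not exist, these constructions are unavailable. So is the usual route to the optimum, empirical risk minimization, which is NP-hard even for simple classes [PV88]. This raises the following question.

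> *Does computational efficiency cost samples in Pessiland?*

The strongest previous answer is due to Hirahara and Nanashima [HN23], who built on [IL90; BFKL93; NR06]. In their model, an unknown efficient generator $G$ draws a secret $z\in\{0,1\}^s$, and an unknown efficient sampler $D$ uses $z$ to produce labeled examples. Assuming that there is no infinitely-often OWF, they gave an agnostic learner with sample complexity $O(s\epsilon^{-2}\log\delta^{-1})$. They also learned *adaptively changing distributions* (ACDs), whose hidden state evolves, from $O(s\epsilon^{-2}\delta^{-1})$ samples.

They proved that $s/\epsilon^2$ is optimal for a class of VC dimension $\Theta(s)$. For other classes the bound can be very loose. If the target class consists of halfspaces over $\{0,1\}^n$ and the sampler holds $n^{100}$ secret bits, it gives $O(n^{100}/\epsilon^2)$ samples, whereas $O(n/\epsilon^2)$ suffice statistically.

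## 2 Our Results

We show that in this model, efficiency costs only about as many samples as it takes to test a single hypothesis. Write $\mathrm{err}(h)$ for the error of $h$ under the distribution determined by $z$, and $\mathrm{opt}$ for the least error in the target class. As in [HN23], learners know a bound $t$ on the running times of $G$ and $D$. In this section, program lengths are treated as constants.

### 2.1 Agnostic Learning with Optimal Sample Complexity for Every Class

**Theorem 2.1** (informal; see Theorem 10.1). *If there is no infinitely-often OWF, then there is a polynomial-time learner $L$ with the following property. Let $A$ be any learning rule that uses $m$ samples; it may be uncomputable and tailored to $G$ and $D$. Given the same $m$ samples and $O(\epsilon^{-2}\log\delta^{-1})$ more, with probability $1-\delta$, the learner $L$ outputs a circuit whose error exceeds that of $A$'s hypothesis by at most $\epsilon$.*

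The learner has no access to $A$. The order of the overhead is optimal, since that many samples are needed to find the likelier side of a coin with bias $\Theta(\epsilon)$.

Theorem 2.1 turns statistical upper bounds into polynomial-time ones. Applying its formal version to the learner of Mathiasen, Qian, and Zhivotovskiy [MQZ26] gives the following strengthening of [HN23, Theorem 2.3].

**Theorem 2.2** (informal; see Section 10.3). *The following are equivalent.*

1. *There is no infinitely-often OWF.*
2. *There is a polynomial-time learner such that, for every efficient $G$ and $D$ and every class of VC dimension $d\ge1$, its output $h$ on $N$ samples satisfies, with probability $1-\delta$,*
$$\mathrm{err}(h)\le \mathrm{opt}+O\left(\sqrt{\mathrm{opt}\cdot\frac{d+\log\delta^{-1}}{N}}+\frac{d+\log\delta^{-1}}{N}\right).$$

Thus $O((d+\log\delta^{-1})/\epsilon^2)$ samples suffice in general, and $O((d+\log\delta^{-1})/\epsilon)$ suffice when $\mathrm{opt}=0$. The class need not even be computable. The multiclass bounds of [Pab26] transfer in the same way.

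### 2.2 Worst-Case Learning

The same learner works for each fixed secret $z$, in time exponential in its computational depth $\mathrm{cd}^t(z)$. This strengthens [HN23, Theorem 2.9].

**Theorem 2.3** (informal; see Corollary 10.5 and Theorem A.1). *Suppose that there is no infinitely-often OWF. For every computable class of VC dimension $d$ and every $z\in\{0,1\}^s$ with $\mathrm{cd}^t(z)\le\alpha$, agnostic learning is possible in time $\mathrm{poly}(t,2^\alpha,\epsilon^{-1},\delta^{-1})$ from*
$$O\left(\frac{\min\{s,\ d+\alpha+\log(t/\epsilon)\}+\log\delta^{-1}}{\epsilon^2}\right)$$
*samples. The term $\alpha/\epsilon^2$ is necessary, even for a class with one function per input length.*

### 2.3 Learning Adaptively Changing Distributions

For an ACD, let $P_i$ be the distribution of the $i$-th outcome given the initial state and everything observed so far. Let $H$ denote Hellinger distance.

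**Theorem 2.4** (informal; see Theorem 9.1). *If there is no infinitely-often OWF, then there is a polynomial-time predictor with the following property. For every efficient ACD with an efficiently generated initial state, and every family of $2^b$ unbounded predictors, its predictions $\hat P_i$ satisfy, with probability $1-\delta$,*
$$\sum_i H^2(P_i,\hat P_i)\le 35\min_{A}\sum_i H^2(P_i,A_i)+O(b+\log\delta^{-1}),$$
*where $A$ ranges over the family and $A_i$ is its $i$-th prediction.*

The length of the initial state does not appear, and no member of the family has to be exactly correct. The bound of [HN23] for ACDs follows from the same analysis (Section 9.2).

## 3 Proof Techniques

### 3.1 The Obstacle

The analysis in [HN23] bounds the KL divergence from the true stream to the time-bounded universal distribution by $O(s)$, and distributes it over the stages by the chain rule. With far fewer than $s$ samples, the two can be far apart at every stage. We therefore cannot show that the universal predictions are accurate.

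One can instead appeal to Bayes optimality, but this controls the excess error only *in expectation over $z$*. Excess error can be negative: a learner might beat the class by $0.1$ on half of the secrets and lose by $0.1$ on the rest. Hence Markov's inequality does not apply. Repetition does not help either, because $z$ is drawn only once.

### 3.2 Indistinguishability in Place of Accuracy

Consider an observer who sees the data, does not know $z$, and bets against the universal predictions. Under the universal distribution, the observer's wealth is a supermartingale. By domination, its expectation on real data is at most a constant, however long $z$ is and however much the observer computes. A second supermartingale, under the true distribution, shows that an observer with a systematic advantage does become rich. So no fixed observer has such an advantage (Theorem 7.3).

For a fixed $z$, a computable observer who became rich would yield a short description of $z$. This is impossible when $z$ is shallow.

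### 3.3 Translating Indistinguishability into Learning

Let $h_i$ be the best response to the universal prediction at stage $i$, and let $g$ be the competitor's hypothesis. The universal distribution regards $h_i$ as at least as good as $g$. If $g$ were really better on average over the stages, an observer could profit by betting on it. Only the observer runs the competitor, so the competitor's running time is irrelevant.

It remains to select one $h_i$ that is nearly as good as the average. Validation with a union bound would lose a logarithmic factor, which we avoid by sampling $i$ with exponential weights.

## 4 Discussion

### 4.1 Limitations

Our learner is improper, so the results do not rule out Pessiland. Its running time remains exponential in the depth, as in [HN23]. In the average-case statements, the class and the competitor are fixed before $z$ is drawn. For ACDs, we compare predictors over a fixed interval of stages, and we make no claim against a competitor that adaptively selects a single stage.

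### 4.2 Future Research Directions

The class in our lower bound is computable but not known to be efficiently computable. Can the depth term be removed for classes with efficient evaluation? It would also be interesting to compete with learners that make queries.

## 5 Related Work

Besides [HN23], the closest work is that of Blanc, Koch, Strassle, and Tan [BKST25]. They showed that $\mathsf{RP}=\mathsf{NP}$ if and only if every NP-enumerable class is efficiently learnable from $O(d)$ samples in the worst case. Theorem 2.2 is an average-case counterpart, with OWFs in place of NP.

Voitovych, Shetty, Golowich, and Rakhlin [VSGR26] used universal samplable distributions to obtain online regret bounds for VC classes, in polynomial time for fixed $d$. Hirahara and Nanashima later obtained worst-case inductive inference from the easiness of time-bounded Kolmogorov complexity [HN25], and characterized Pessiland through the approximability of minimum description length [HN26]. See [GNO26] for a survey.

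Our tools have the following origins.

- Universal extrapolation and the use of computational depth come from [IL90; AF09; HN23]. Loss bounds in expectation for universal predictors appear in [MF98; Hut05].
- That a Bayesian forecaster passes tests under its own prior goes back to [Daw82; San03]. The exponential supermartingales are standard [Fre75].
- Passing from a sequence of hypotheses to one hypothesis by martingale arguments follows [CCG04; ACSZ23]. Our selection lemma is a PAC-Bayesian argument in the style of [Cat07].
- The Hellinger test statistic is the one used in [Sur21]. The argument giving factor 2 in total variation follows [BKM19]. Sample-optimal factor-2 hypothesis selection, in time at least linear in the number of candidates, is due to [KST26; AACSSZ26].

**Organization of this Paper.** Section 6 fixes the model. Section 7 proves the indistinguishability theorem, and Section 8 implements the universal predictions efficiently. Sections 9 and 10 treat ACDs and agnostic learning. Appendix A contains the lower bound.

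## 6 Preliminaries

Logarithms are base 2. We write $\mathrm{TV}$ for total variation distance and set $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Then $H$ is a metric and $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$. Binary strings are identified with machines, which can be simulated with polynomial overhead.

### 6.1 Streams and Losses

Let $\Sigma=\{0,1\}^n$. A *sample* is a pair $w=(x,y)\in\Sigma^2$ of an example and a label, with shorter strings padded. A *stream* is a sequence $\omega=(w^1,\dots,w^N)$. We write $w^{<i}$ for its first $i-1$ samples and set $v^i=(w^{<i},x^i)$.

An *ACD* is a randomized machine $D$ that maps $1^n$ and a state to a sample and a new state. Each call is clocked at $t$ steps. A call that times out or is malformed returns $0^{2n}$ and keeps the state. Let $\mathcal P_z$ be the distribution of the stream that $D$ produces from initial state $z$. The model of [NR06] is the case $x^i=0^n$. A *sampler* is an ACD whose state never changes, so its samples are independent draws from a distribution $D_z$.

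A loss $\ell:\Sigma\times\Sigma\to[0,1]\cap\mathbb Q$ is *tractable* if it is computable in polynomial time and, given $y_1,\dots,y_q$, one can find a minimizer $a\in\Sigma$ of $\sum_l\ell(a,y_l)$ in polynomial time. The 0-1 loss is tractable, by plurality vote. We fix a tractable loss and put
$$\mathrm{err}(h)=\mathbb E_{(x,y)\sim D_z}[\ell(h(x),y)].$$

### 6.2 Computational Depth and One-Way Functions

Fix an efficient universal machine $U$ as in [HN23]. Let $\mathrm Q^t$ be the distribution of its output after $t$ steps on a uniform $t$-bit input. Let $\mathrm K$ denote prefix Kolmogorov complexity, and define
$$\mathrm{cd}^t(z)=-\log\mathrm Q^t(z)-\mathrm K(z).$$
The definition in [HN23] uses plain complexity; our depth is at most theirs plus a constant. For a real-valued function $T$, let $\mathrm K(T)$ be the least prefix complexity of a program that computes $T$ to any requested precision.

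**Fact 6.1** (Coding theorem [LV19, Section 4.3]). *If $\mu:\{0,1\}^*\to[0,1]$ is computable and $\sum_z\mu(z)\le1$, then $\mu(z)\le2^{\mathrm K(\mu)-\mathrm K(z)+O(1)}$ for all $z$.*

An *infinitely-often OWF* is a polynomial-time computable family such that, for every polynomial-time inverter and every polynomial $p$, the inversion probability is at most $1/p(n)$ for infinitely many $n$.

**Fact 6.2** ([IL89]; see [HN23, Theorem 8.2]). *Suppose that there is no infinitely-often OWF. For every polynomial-time computable family $\{F_l\}$, there is a randomized algorithm with the following property. For all $l,p\in\mathbb N$, it runs in time $\mathrm{poly}(l,p)$, and with probability at least $1-1/p$ over a uniform $r$, its output distribution on $F_l(r)$ is within total variation distance $1/p$ of the uniform distribution on $F_l^{-1}(F_l(r))$.*

### 6.3 Three Regimes

Our algorithms receive positive integers $\pi=(n,t,N,\alpha,\delta^{-1})$ with $t\ge n$ and $\delta\le1/2$. Set $R=ntN\alpha/\delta$. An algorithm is *efficient* if it runs in time $\mathrm{poly}(R,2^\alpha)$. We assume $|D|,|G|\le\log n$, which holds for fixed machines and all large $n$.

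We compare our algorithms with a competitor $A$, which is a function of the observed data. Each regime below has a *penalty* $\kappa$.

| Regime | Secret | Competitor | Penalty $\kappa$ |
|---|---|---|---|
| (A) | $z\sim G(1^n)$, clocked at $t$ steps | arbitrary, fixed before $z$ is drawn | $\lvert D\rvert+\lvert G\rvert+1$ |
| (B) | fixed, with $\mathrm{cd}^t(z)\le\alpha$ | arbitrary, may depend on $z$ | $\lvert D\rvert+\lvert z\rvert+1$ |
| (C) | fixed, with $\mathrm{cd}^t(z)\le\alpha$ | a halting program that is given $\pi$ | $\alpha+\lvert A\rvert+\lceil\log R\rceil$ |

In all regimes $|z|\le t$. In regime (A), probabilities include the choice of $z$, and taking $\alpha=1$ gives polynomial time. Throughout,
$$\lambda=\lceil\log(10/\delta)\rceil,\qquad\Lambda=\kappa+\lambda,$$
so that $e^{-\lambda}\le\delta/10$. From now on, hidden constants depend only on the machine model, the loss, and the inverter from Fact 6.2.

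## 7 Indistinguishability from the Universal Stream

In this section, we prove the theorem on which both of our learners rest. It needs no complexity assumption.

**Definition 7.1** (Universal stream). Let $\nu$ be the following distribution on strings. For $0\le l\le t$, it outputs a uniform $l$-bit string with probability $2^{-l-1}$; otherwise it outputs the empty string. Draw $D',G'\sim\nu$ independently, and let $z'$ be

- the output of $G'(1^n)$, clocked at $t$ steps, with probability $1/4$;
- the string $G'$ itself, with probability $1/4$;
- a sample from $\mathrm Q^t$, with probability $1/2$.

The *universal stream* $\mathcal M$ is the distribution of the $N$ samples produced by the ACD $D'$ from state $z'$.

This distribution is exactly samplable in time $\mathrm{poly}(n,t,N)$. Since $\nu(\sigma)\ge2^{-2|\sigma|-1}$ whenever $|\sigma|\le t$, we have the pointwise inequalities
$$\mathcal M\ge2^{-2|D|-2|G|-4}\,\mathbb E_{z\sim G(1^n)}[\mathcal P_z],\qquad
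\mathcal M\ge2^{-2|D|-2|z|-4}\,\mathcal P_z,\qquad
\mathcal M\ge2^{-2|D|-2}\sum_{z'}\mathrm Q^t(z')\mathcal P_{z'}.\tag{1}$$
In particular, the support of $\mathcal P_z$ lies in that of $\mathcal M$.

**Definition 7.2** (Observer). An *observer* $f$ is a sequence of functions $f_i(w^1,\dots,w^i)\in[-1,1]$ for $i\in[N]$. They may depend on a finite uniform string $r$, independent of $z$ and $\omega$. The observer also specifies a *history*, which is either $w^{<i}$ for all $i$ or $v^i$ for all $i$.

For fixed $r$, let $\mathbb E^z_i$ and $\mathbb E^{\mathcal M}_i$ denote expectation conditioned on the $i$-th history, under $\mathcal P_z$ and $\mathcal M$ respectively. The *advantage* of $f$ is the random variable
$$\Gamma=\sum_{i=1}^N\left(\mathbb E^z_i[f_i-f_i^2]-\mathbb E^{\mathcal M}_i[f_i+f_i^2]\right).$$

**Theorem 7.3.** *There is a constant $c$ such that, for every observer $f$ and every $\tau\ge0$,*
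$$\Pr[\Gamma>c\kappa_f+2\tau]\le e^{-\tau}.$$
*Here $\kappa_f=\kappa$ in regimes (A) and (B). In regime (C), $f$ is assumed computable and $\kappa_f=\alpha+\mathrm K(f)+\log R$.*

We first show how to transfer expectations from $\mathcal M$ to the real stream. A *test* is a nonnegative function $T$ on streams with $\mathbb E_{\mathcal M}[T]\le1$. All our tests are taken to be zero outside the support of $\mathcal M$.

**Lemma 7.4.** *Let $T$ be a test.*

1. *In regimes (A) and (B), $\mathbb E_{z,\omega}[T]\le2^{4\kappa}$.*
2. *If $T$ is computable and $\mathrm{cd}^t(z)\le\alpha$, then $\mathbb E_{\mathcal P_z}[T]\le2^{\alpha+\mathrm K(T)+O(\log R)}$.*

*Proof.* Item 1 follows from the first two inequalities in (1). For Item 2, let
$$\mu(z')=2^{-2|D|-2}\,\mathrm Q^t(z')\,\mathbb E_{\mathcal P_{z'}}[T].$$
The third inequality in (1) gives $\sum_{z'}\mu(z')\le1$. The function $\mu$ is computable from $T,D,n,t,N$, so $\mathrm K(\mu)\le\mathrm K(T)+O(\log R)$. By Fact 6.1,
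$$\mathbb E_{\mathcal P_z}[T]\le2^{2|D|+2+\mathrm K(T)+O(\log R)}\cdot\frac{2^{-\mathrm K(z)}}{\mathrm Q^t(z)}.$$
The last fraction equals $2^{\mathrm{cd}^t(z)}$, and $|D|\le\log R$. ∎

*Proof of Theorem 7.3.* Since $e^u\le1+u+u^2$ for $|u|\le1$, every random variable $\phi\in[-1,1]$ satisfies $\mathbb E[e^\phi]\le\exp(\mathbb E[\phi+\phi^2])$. Define
$$T_r=\prod_i\exp\left(f_i-\mathbb E^{\mathcal M}_i[f_i+f_i^2]\right),\qquad
W_{z,r}=\prod_i\exp\left(-f_i+\mathbb E^z_i[f_i-f_i^2]\right).$$
In each product, the $i$-th history determines the first $i-1$ factors. Conditioned on that history, the $i$-th factor has expectation at most 1, under $\mathcal M$ for $T_r$ and under $\mathcal P_z$ for $W_{z,r}$. Removing the factors from last to first gives $\mathbb E_{\mathcal M}[T_r]\le1$ and $\mathbb E_{\mathcal P_z}[W_{z,r}]\le1$.

Hence $T=\mathbb E_r[T_r]$ is a test. In regime (C), it satisfies $\mathrm K(T)\le\mathrm K(f)+O(\log R)$. Lemma 7.4 therefore gives $\mathbb E_{z,\omega}[T]\le e^{c\kappa_f}$ in every regime, for a suitable $c$.

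Finally, $T_rW_{z,r}=e^\Gamma$, so the Cauchy–Schwarz inequality yields
$$\mathbb E_{z,\omega,r}[e^{\Gamma/2}]\le\sqrt{\mathbb E[T_r]\,\mathbb E[W_{z,r}]}\le e^{c\kappa_f/2}.$$
The theorem follows from Markov's inequality. ∎

## 8 Extrapolating the Universal Stream

In this section, we assume that there is no infinitely-often OWF, and we approximate the predictions of $\mathcal M$ and the best responses to them. Let $M_i$ be the distribution of $y^i$ given $v^i$ under $\mathcal M$. The first lemma is a form of universal extrapolation [IL90; HN23].

**Lemma 8.1.** *There is a randomized algorithm $\mathsf{Ext}$ that, given $n,t,N,j$ and $v^i$, runs in time $\mathrm{poly}(n,t,N,2^j)$ and whose output distribution $\hat P_i$ satisfies $\mathbb E_{\mathcal M}[\mathrm{TV}(\hat P_i,M_i)]\le2^{-j}$ for every $i\in[N]$.*

*Proof.* Let $F_{\langle n,t,N,i\rangle}$ map the coins of the sampler of $\mathcal M$ to $v^i$. Apply Fact 6.2 with $p=2^{j+1}$, run the sampler on the recovered coins, and output $y^i$. A uniform preimage would give exactly $M_i$, so the expected distance is at most $2/p$. ∎

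Set $q=n4^j$, and let $r$ contain the coins for $q$ runs of $\mathsf{Ext}$. Define a deterministic circuit $h_i$, with $w^{<i}$ and $r$ hardwired, as follows. On input $x$, it runs $\mathsf{Ext}(w^{<i},x)$ $q$ times and outputs a minimizer of the total loss on the resulting labels. Its suboptimality under $\mathcal M$ is
$$\xi_i=\mathbb E_{\mathcal M}[\ell(h_i(x^i),y^i)\mid w^{<i}]-\min_{g:\Sigma\to\Sigma}\mathbb E_{\mathcal M}[\ell(g(x^i),y^i)\mid w^{<i}]\ \ge0.$$

**Lemma 8.2.** *There is a choice of $j=O(\alpha+\log R)$, efficiently computable from $\pi$, such that in every regime, with probability at least $1-\delta/10$,*
$$\sum_{i=1}^N\left(\mathrm{TV}(\hat P_i,M_i)+\xi_i\right)\le1.\tag{2}$$

*Proof.* Fix $v^i$. By the standard maximal form of Hoeffding's inequality, the largest deviation, over the $2^n$ actions, between the average loss on the $q$ labels and the expected loss under $\hat P_i$ has expectation at most
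$$\sqrt{\frac{\ln(2^{n+1})}{2q}}\le\sqrt{\frac nq}=2^{-j}.$$
Replacing $\hat P_i$ by $M_i$ changes each expected loss by at most $\mathrm{TV}(\hat P_i,M_i)$. So, in expectation over $r$, the action $h_i(x^i)$ is within $2\cdot2^{-j}+2\,\mathrm{TV}(\hat P_i,M_i)$ of optimal under $M_i$. Averaging over $v^i$ and using Lemma 8.1 gives $\mathbb E_{\mathcal M,r}[\xi_i]\le4\cdot2^{-j}$.

Let $Z$ be the left side of (2). Then $T=2^j\,\mathbb E_r[Z]/(5N)$ is a test, and $\mathrm K(T)\le2\log j+O(\log R)$. Apply Item 1 of Lemma 7.4 in regime (A), where $\kappa=O(\log R)$, and Item 2 in regimes (B) and (C). For a constant $c'$ independent of $j$, we obtain
$$\mathbb E_{z,\omega,r}[Z]\le5N\,2^{\alpha-j}j^2R^{c'}.$$
Let $j$ be the least positive integer for which the right side is at most $\delta/10$. Then $j=O(\alpha+\log R)$, and Markov's inequality proves the lemma. ∎

We use this $j$ from now on. Both $\mathsf{Ext}$ and the construction of $h_i$ are then efficient.

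## 9 Distributional Learning against Unbounded Competitors

In this section, we prove Theorem 2.4. Let $P_i$ be the distribution of $y^i$ given $v^i$ under $\mathcal P_z$. A *predictor* maps each $v^i$ to a distribution $A_i$ on $\Sigma$. The competitor is a family $\{A^\theta:\theta\in\{0,1\}^b\}$ of predictors. In regime (C), one program $A$ receives $\theta$ and $v^i$ and outputs a table of rational probabilities.

**Theorem 9.1.** *Suppose that there is no infinitely-often OWF. In every regime, for every ACD, every such family, and every fixed interval $I\subseteq[N]$, the following hold with probability at least $1-\delta$ for all $\theta$:*
$$\sum_{i\in I}H^2(P_i,\hat P_i)\le35\sum_{i\in I}H^2(P_i,A^\theta_i)+O(\Lambda+b),\tag{3}$$
$$\sum_{i\in I}\mathrm{TV}(P_i,\hat P_i)\le2\sum_{i\in I}\mathrm{TV}(P_i,A^\theta_i)+O\left(\sqrt{|I|(\Lambda+b)}\right).\tag{4}$$

### 9.1 Proof of Theorem 9.1

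For each $\theta$ we define two observers, both with history $v^i$ and with $f_i=0$ for $i\notin I$. In regime (C) they are computable from $A,\theta,\pi,I$, so $\kappa_f=O(\kappa+b)$ in every regime.

Apply Theorem 7.3 with $\tau=\lambda+b$, take a union bound, and apply Lemma 8.2. With probability at least $1-\delta$, inequality (2) holds and all $2^{b+1}$ advantages are at most $O(\Lambda+b)$. Assume this event, fix $\theta$, and omit it from the notation. Write $P[\phi]$ for $\mathbb E_{y\sim P}[\phi(y)]$.

*Hellinger distance.* With the convention $0/0=0$, let
$$\phi_i=\frac{A_i-M_i}{A_i+M_i},\qquad\Delta_i=\sum_y\frac{(A_i(y)-M_i(y))^2}{A_i(y)+M_i(y)},\qquad\eta_i=H(P_i,A_i).$$
The first observer is $f_i=\phi_i(y^i)/8$. The definitions give
$$A_i[\phi_i]-M_i[\phi_i]=A_i[\phi_i^2]+M_i[\phi_i^2]=\Delta_i\ge H^2(A_i,M_i).$$
Write $P_i-A_i=(\sqrt{P_i}-\sqrt{A_i})^2+2\sqrt{A_i}(\sqrt{P_i}-\sqrt{A_i})$. By $|\phi_i|\le1$ and Cauchy–Schwarz,
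$$P_i[\phi_i]-A_i[\phi_i]\ge-\eta_i^2-2\eta_i\sqrt{\Delta_i}\ge-5\eta_i^2-\Delta_i/4.$$
Also, $P_i\le2A_i+2(\sqrt{P_i}-\sqrt{A_i})^2$ gives $P_i[\phi_i^2]+M_i[\phi_i^2]\le2\Delta_i+2\eta_i^2$. Therefore
$$\Gamma\ge\sum_{i\in I}\left(\frac{3\Delta_i/4-5\eta_i^2}{8}-\frac{2\Delta_i+2\eta_i^2}{64}\right)=\frac1{16}\sum_{i\in I}\left(\Delta_i-\frac{21}2\eta_i^2\right).$$
The triangle inequality gives $H^2(P_i,\hat P_i)\le3(\eta_i^2+\Delta_i+2\,\mathrm{TV}(M_i,\hat P_i))$. Summing and using (2), we obtain
$$\sum_{i\in I}H^2(P_i,\hat P_i)\le35\sum_{i\in I}\eta_i^2+48\Gamma+6,\tag{5}$$
which proves (3).

*Total variation distance.* Let $B_i=\{y:A_i(y)>M_i(y)\}$ and $\gamma=1/\lceil\sqrt{|I|/(\Lambda+b)}\,\rceil$. The second observer is $f_i=\gamma\cdot\mathbf 1[y^i\in B_i]$. We may assume $\Lambda+b\le|I|$, since (4) is trivial otherwise. The definition of the advantage gives
$$\sum_{i\in I}\big(P_i(B_i)-M_i(B_i)\big)\le\Gamma/\gamma+2\gamma|I|\le O\left(\sqrt{|I|(\Lambda+b)}\right).$$
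Moreover,
$$\mathrm{TV}(A_i,M_i)=A_i(B_i)-M_i(B_i)\le\mathrm{TV}(P_i,A_i)+P_i(B_i)-M_i(B_i).$$
Now (4) follows from (2) and the triangle inequality along $P_i,A_i,M_i,\hat P_i$. ∎

### 9.2 Applications

*Learning ACDs.* Suppose that for each possible $z$, some predictor in the family equals $P_i$ at every stage. By (3), $N=O((b+\Lambda)\epsilon^{-2}\rho^{-1})$ samples ensure that, with probability $1-\delta$, all but a $\rho$-fraction of the predictions are $\epsilon$-close in total variation. In regimes (A) and (C), this bound does not involve $|z|$, even if the examples $x^i$ depend on all of $z$.

To recover [HN23, Theorem 2.8], use regime (B) with $b=0$, $A_i=P_i$, and $I=[N]$. Integrating the tail in Theorem 7.3 gives $\mathbb E[\max\{\Gamma,0\}]=O(\kappa)$. By (5), which holds whenever (2) does, the prediction at a uniformly random stage is $\epsilon$-far with probability at most $\delta/10+O(\kappa/(N\epsilon^2))$. Hence $N=O(\kappa\epsilon^{-2}\delta^{-1})$ suffices.

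*Learning a fixed distribution.* Let $D$ be a sampler with $x^i=0^n$, and regard $D_z$ as the distribution of the label. Let $F$ be the output of any distribution learner on the first $m$ samples. Take $I=\{m+1,\dots,N\}$ and $A_i=F$. By (4) and convexity, the uniform mixture of the $\hat P_i$ over $I$ is, with probability $1-\delta$, within distance $2\,\mathrm{TV}(D_z,F)+O(\sqrt{\Lambda/(N-m)})$ of $D_z$.

## 10 Agnostic Learning against Unbounded Competitors

In this section, we prove our main theorem. Define $\mathrm{rad}(\mu,u)=\sqrt{\mu u}+u$.

**Theorem 10.1.** *Suppose that there is no infinitely-often OWF. Then there is an efficient algorithm $L$ that, given $\pi$, an integer $1\le k\le N/4$, and $N$ samples, outputs a deterministic circuit $h$ with the following property. Let $m=N-4k$. In every regime, for every sampler $D$ and every competitor $A$ that maps $m$ samples to a function $g=A(w^1,\dots,w^m)$ from $\Sigma$ to $\Sigma$, with probability at least $1-\delta$,*
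$$\mathrm{err}(h)\le\mathrm{err}(g)+O\big(\mathrm{rad}(\mathrm{err}(g),\Lambda/k)\big).$$

Theorem 2.1 is the case of regime (A) with $k=O(\Lambda/\epsilon^2)$. It covers randomized competitors as well, by conditioning on their coins.

Bounds of this form compose. If $\mu'\le\mu+O(\mathrm{rad}(\mu,u))$, then $\mu'=O(\mu+u)$, and hence
$$\mu'+O(\mathrm{rad}(\mu',u))\le\mu+O(\mathrm{rad}(\mu,u)).\tag{6}$$

### 10.1 Selecting a Hypothesis

We begin with two statistical lemmas. The first chooses a rate from data. For $S\ge0$ and $a\ge1$, let
$$\mathrm{tune}(S,a)=\frac1{8\lceil\sqrt{1+S/a}\,\rceil}\in(0,1/8].$$

**Lemma 10.2.** *Let $S$ be a sum of $k$ independent variables in $[0,1]$, each with mean $\mu$, and let $\beta=\mathrm{tune}(S,a)$. With probability at least $1-2e^{-a}$,*
$$\beta\mu+\frac a{\beta k}=O(\mathrm{rad}(\mu,a/k)).$$

*Proof.* For $u\in[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Thus $\mathbb E[e^S]\le e^{2k\mu}$ and $\mathbb E[e^{-S}]\le e^{-k\mu/2}$. By Markov's inequality, $k\mu/2-a\le S\le2k\mu+a$ with probability at least $1-2e^{-a}$. In that case
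$$(a+k\mu)/3\le\max\{a,k\mu/2\}\le a+S\le2(a+k\mu).$$
Hence $\beta=\Theta(\sqrt{a/(a+k\mu)})$, and the claim follows by substitution. ∎

The second lemma selects a hypothesis that is nearly as good as the average, without a union bound.

**Lemma 10.3.** *Fix $\beta\in(0,1/8]$ and $k$ hypotheses whose errors $\mu_i$ have average $\bar\mu$. Let $V_i$ be the total loss of the $i$-th hypothesis on a common set of $k$ fresh samples. Draw $J$ with $\Pr[J=i]\propto(1-\beta)^{V_i}$. With probability at least $1-e^{-\lambda}$,*
$$\mu_J\le\bar\mu+2\beta\bar\mu+\frac{2\lambda}{\beta k}.$$

*Proof.* Let $\sigma=1-\beta$, and let $\bar V$ be the average of the $V_i$. By convexity, $\sigma^u\le1-\beta u$ and $\sigma^{-u}\le1+\beta u/\sigma$ for $u\in[0,1]$. Each of $V_i$ and $\bar V$ is a sum of $k$ independent variables in $[0,1]$, so
$$\mathbb E[\sigma^{V_i}]\le e^{-\beta k\mu_i},\qquad\mathbb E[\sigma^{-\bar V}]\le e^{\beta k\bar\mu/\sigma}.$$
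Jensen's inequality gives $\sum_l\sigma^{V_l}\ge k\sigma^{\bar V}$. Therefore
$$\mathbb E\left[e^{\beta k\mu_J}\sigma^{\bar V}\right]=\sum_ie^{\beta k\mu_i}\,\mathbb E\left[\frac{\sigma^{V_i}\sigma^{\bar V}}{\sum_l\sigma^{V_l}}\right]\le\frac1k\sum_ie^{\beta k\mu_i}\,\mathbb E[\sigma^{V_i}]\le1.$$
By Cauchy–Schwarz, $\mathbb E[\exp(\frac{\beta k}2(\mu_J-\bar\mu/\sigma))]\le1$. The claim follows from Markov's inequality and $1/\sigma\le1+2\beta$. ∎

### 10.2 The Learner

*Proof of Theorem 10.1.* Split the last $4k$ stages into consecutive blocks $I_1,I_2,I_3,I_4$ of size $k$. The learner proceeds as follows.

1. Draw $r$ and construct the circuits $h_i$ of Section 8 for $i\in I_2$.
2. Compute $S=\sum_{l\in I_3}\frac1k\sum_{i\in I_2}\ell(h_i(x^l),y^l)$ and set $\beta=\mathrm{tune}(S,\lambda)$.
3. Select $J\in I_2$ as in Lemma 10.3, using the samples in $I_4$, and output $h=h_J$.

Step 3 is implemented up to total variation error $\delta/10$, so the learner is efficient. Let $\bar\mu=\frac1k\sum_{i\in I_2}\mathrm{err}(h_i)$.

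First, we compare $\bar\mu$ with $\mathrm{err}(g)$. For the analysis only, define
$$\gamma=\mathrm{tune}\Big(\sum_{l\in I_1}\ell(g(x^l),y^l),\ \Lambda\Big),\qquad u_i=\ell(h_i(x^i),y^i),\qquad u'_i=\ell(g(x^i),y^i).$$
Consider the observer with history $w^{<i}$ given by
$$f_i=(\gamma-2\gamma^2)u_i-\gamma u'_i\quad(i\in I_2),\qquad f_i=0\quad(i\notin I_2).$$
In regime (C) it is computable from $A,\pi,k$, so $\kappa_f=O(\kappa)$ in every regime.

For $i\in I_2$ we have $f_i^2\le\gamma^2(u_i+u'_i)$, and hence
$$f_i-f_i^2\ge\gamma(1-3\gamma)u_i-\gamma(1+\gamma)u'_i,\qquad f_i+f_i^2\le\gamma(1-\gamma)(u_i-u'_i).$$
For fixed $r$, the history $w^{<i}$ determines $\gamma$, $g$, and $h_i$. Consequently,
$$\mathbb E^z_i[u_i]=\mathrm{err}(h_i),\qquad\mathbb E^z_i[u'_i]=\mathrm{err}(g),\qquad\mathbb E^{\mathcal M}_i[u_i-u'_i]\le\xi_i,$$
where the last inequality follows from the definition of $\xi_i$. Summing over $I_2$ gives
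$$\Gamma\ge\gamma k\big((1-3\gamma)\bar\mu-(1+\gamma)\mathrm{err}(g)\big)-\sum_{i\in I_2}\xi_i.$$

By Theorem 7.3 with $\tau=\lambda$ and Lemma 8.2, except with probability $2\delta/10$, we have $\Gamma\le O(\Lambda)$ and $\sum_i\xi_i\le1$. Since $\gamma\le1/8$, rearranging gives
$$\bar\mu\le\mathrm{err}(g)+7\gamma\,\mathrm{err}(g)+O\left(\frac\Lambda{\gamma k}\right).$$
Conditioned on $z$ and the first $m$ samples, Lemma 10.2 applies to $\gamma$. Thus, except with total probability $4\delta/10$,
$$\bar\mu\le\mathrm{err}(g)+O\big(\mathrm{rad}(\mathrm{err}(g),\Lambda/k)\big).\tag{7}$$

Next, we compare $\mathrm{err}(h)$ with $\bar\mu$. Condition on $z$, $r$, and the first $m+2k$ samples. Then $S$ is a sum of $k$ independent variables in $[0,1]$ with mean $\bar\mu$, so Lemma 10.2 applies to $\beta$. After conditioning also on the samples in $I_3$, Lemma 10.3 applies. Including the sampling error in Step 3, except with probability $4\delta/10$,
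$$\mathrm{err}(h)\le\bar\mu+O(\mathrm{rad}(\bar\mu,\lambda/k)).\tag{8}$$
Since $\lambda\le\Lambda$, the theorem follows from (6), (7), and (8). ∎

### 10.3 Optimal Rates for VC Classes

We now use the 0-1 loss and the following statistical result.

**Fact 10.4** ([MQZ26, Theorem 1]). *For every class of binary functions of VC dimension at most $d$, where $d\ge1$, there is a deterministic learner with the following property. For every distribution with binary labels, every $m\ge1$, and every $0<\delta\le1/2$, its output on $m$ independent samples has error at most $\mathrm{opt}+C\cdot\mathrm{rad}(\mathrm{opt},(d+\lceil\log\delta^{-1}\rceil)/m)$ with probability at least $1-\delta$. Here $C$ is an absolute integer constant.*

For the two endpoint bounds stated after Theorem 2.2, empirical risk minimization [SB14] and the learner of [Han16] can replace Fact 10.4.

**Corollary 10.5.** *Suppose that there is no infinitely-often OWF. Run $L$ on $N\ge5$ samples with $k=\lfloor N/5\rfloor$ and confidence parameter $\delta/2$. For a class $\mathscr C$, with probability at least $1-\delta$,*
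$$\mathrm{err}(h)\le\mathrm{opt}+O\left(\mathrm{rad}\left(\mathrm{opt},\frac{B+\log\delta^{-1}}N\right)\right)$$
*in each of the following cases.*

1. *The secret is $z\sim G(1^n)$, labels are binary, $\mathscr C$ has VC dimension at most $d$ with $d\ge1$, and $B=d+|D|+|G|$.*
2. *The secret satisfies $\mathrm{cd}^t(z)\le\alpha$, the class and labels are arbitrary, and $B=|z|+|D|$.*
3. *The secret satisfies $\mathrm{cd}^t(z)\le\alpha$, the class and labels are as in Item 1, an $a$-bit program lists $\mathscr C$ on input $n$ and halts, and $B=d+\alpha+a+\log R$.*

*Proof.* Both $m$ and $k$ are $\Theta(N)$. For Item 1, apply Theorem 10.1 in regime (A) to the learner of Fact 10.4 with confidence parameter $\delta/2$, and use (6). On inputs with nonbinary labels, let that learner output a constant function.

For Item 2, use regime (B) with the competitor that always outputs an optimal function for $D_z$.

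For Item 3, we need a computable competitor. Given $n$ and $m$, there are finitely many deterministic learners. For each one, the guarantee of Fact 10.4 at confidence $\delta/2$ is a first-order sentence over the ordered field of reals, whose variables are the probabilities of the finitely many samples. It is therefore decidable [Tar51]. A program of length $O(a+1)$ can list $\mathscr C$, compute its VC dimension, and run the first learner that meets the guarantee. Apply regime (C) to this program and use (6). ∎

Solving for $N$ in Items 2 and 3 gives the upper bound in Theorem 2.3. Item 2 also applies on average, because for a suitable polynomial $t$ and large $n$, an output of $G$ has depth $O(\log(t/\delta))$ except with probability $\delta$ [HN23, Lemma 6.14]. So even for the class of all functions, the bound $O(s\epsilon^{-2}\log\delta^{-1})$ of [HN23] improves to $O((s+\log\delta^{-1})\epsilon^{-2})$.

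*Proof of Theorem 2.2.* Item 1 of Corollary 10.5 gives the forward implication. The converse is Valiant's argument [Val84]. An infinitely-often OWF yields an infinitely-often pseudorandom family $\{F_z\}$ with one-bit outputs [GGM86; HILL99], and its VC dimension is at most $|z|$. For uniform $z$ and uniform examples, polynomially many samples would let the learner predict a fresh label with probability at least $0.8$, for all large $n$. For a truly random function, this probability is at most $1/2+N/2^n$. This contradicts pseudorandomness. ∎

## A Lower Bound in Terms of Computational Depth

In this section, we show unconditionally that the depth term in Theorem 2.3 is necessary, even for learners designed for the class. The proof combines the classical agnostic lower bound [SB14, Chapter 28] with diagonalization.

**Theorem A.1.** *Let $a=a(n)\le n$ and $\epsilon^{-1}=\epsilon^{-1}(n)\in[16,\mathrm{poly}(n)]$ be polynomial-time computable powers of two. There are a polynomial $t$, a $t$-time sampler, and a computable class with one function per input length that satisfy the following. Consider any randomized algorithm that, given $1^n$ and $N=\lfloor a/(512\epsilon^2)\rfloor$ samples, outputs a circuit $h$ in time $2^{O(n)}$. For infinitely many $n$, there is a secret $z$ with $\mathrm{cd}^t(z)=O(a)$ for which $\Pr[\mathrm{err}(h)>\mathrm{opt}+\epsilon]\ge1/7$.*

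*Proof.* For $z\in\{0,1\}^a$, the sampler draws $x$ uniformly from $[a]$, viewed as a subset of $\Sigma$. It outputs the label $z_x$ with probability $1/2+4\epsilon$, and $1-z_x$ otherwise. Let $g_z(x)=z_x$ on $[a]$ and $g_z(x)=0$ elsewhere. A program of $O(a)$ bits prints $z$, so $\mathrm{cd}^t(z)\le-\log\mathrm Q^t(z)=O(a)$ for a large enough polynomial $t$.

If $z$ and $z'$ differ in one position, the KL divergence in nats between their $N$-sample distributions is
$$\frac Na\cdot8\epsilon\ln\frac{1+8\epsilon}{1-8\epsilon}\le\frac{256\epsilon^2N}a\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for uniform $z$, every algorithm has $\Pr[h(x)\ne z_x]\ge1/4$ for each $x\in[a]$.

The fraction of positions where $h(x)\neq z_x$ therefore exceeds $1/8$ with probability at least $(1/4-1/8)/(7/8)=1/7$. In that case $\mathrm{err}(h)>\mathrm{err}(g_z)+\epsilon$. So every algorithm has a secret for which this inequality holds with probability at least $1/7$.

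Take a computable enumeration $L_1,L_2,\dots$ in which every machine occurs infinitely often. Clock $L_n$ at $2^{n^2}$ steps, with a constant circuit as its default output. Let $z^{(n)}$ be the first such secret for $L_n$ at length $n$; exhaustive simulation finds it. The class $\mathscr C_n=\{g_{z^{(n)}}\}$ is computable. Every algorithm in the statement equals $L_n$ and finishes within the clock for infinitely many $n$, and for these $n$ it fails on $z^{(n)}$. ∎
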